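# Approximating Reliable Resource Allocation with Arbitrary Requirements Using Sampling and Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric Reliable Resource Allocation (RRA) problem, each site can open any number of facilities with a given cost and reliability. Each client must be connected to distinct facilities whose reliabilities add up to its requirement, and the total opening and connection cost is to be minimized. Liao and Shen (2012) stated a ratio of 3.722 in quasi-linear time, assuming that all requirements are equal and at least the largest reliability. They left the unrestricted problem open.

We give two randomized LP-rounding algorithms. The first is a 6-approximation for arbitrary reliabilities and requirements, and runs in expected polynomial time. The second assumes equal requirements, of any value, and is a 3.12-approximation in expected quasi-linear time. For equal requirements we also obtain a deterministic quasi-linear 3.706-approximation. Finally, we show that the 2012 algorithm can have ratio $\Omega(\log n)$ when the reliabilities differ.

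*Keywords:* Reliable Resource Allocation, Approximation Algorithms, Facility Location, Randomized Rounding.

## 1 Introduction

A service that must survive faults usually gives each client several servers. When servers differ in quality, a few dependable ones can replace many weak ones. The Reliable Resource Allocation (RRA) problem of (Liao & Shen 2012) models this choice. There is a set $\mathcal F$ of sites and a set $\mathcal C$ of clients. A facility at site $i$ costs $f_i$ and has reliability $p_i$. Client $j$ has a requirement $r_j$ and pays $c_{ij}$ for each facility of $i$ that it uses. With $y_i$ facilities open at $i$, of which $x_{ij}$ serve $j$, the problem is

$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{subject to}&\forall j:\ \sum_i p_ix_{ij}\ge r_j\\ &\forall i,j:\ 0\le x_{ij}\le y_i,\quad x_{ij},y_i\in\mathbb Z.\end{array}\tag{1}$$

Throughout, $c$ is a metric on $\mathcal F\cup\mathcal C$, and points may coincide. The main obstacle is that the price $c_{ij}/p_i$ of a unit of reliability is not a metric. Many weak facilities can serve a nearby client cheaply and yet be very expensive for its neighbor.

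**Related Work:** Liao and Shen (2012) gave a primal-dual algorithm with stated ratio 3.722 when $r_j=r\ge\max_ip_i$ for all $j$. The journal version (Liao & Shen 2014) adds link reliabilities and states the same ratio under corresponding assumptions. We know of no later improvement.

When all $p_i$ are equal, RRA is the Unconstrained Fault-Tolerant Resource Allocation problem (Xu & Shen 2009), which has a 1.575-approximation (Yan & Chrobak 2015). That problem contains Uncapacitated Facility Location (UFL). For UFL, the ratio 1.488 of (Li 2011) was recently lowered to the hardness threshold $1.463\ldots$ of (Guha & Khuller 1999); see (OpenAI 2026, Hajiaghayi et al. 2026). These results do not cover unequal reliabilities.

Facilities ordered by quality appear in (Ravi & Sinha 2004, Shmoys et al. 2004). Chakrabarty et al. (2010) connect covering problems with item sizes to covering problems with priorities.

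**Our Contributions:** We prove three approximation guarantees for metric RRA. All allow arbitrary reliabilities, and none needs the threshold $r_j\ge\max_ip_i$.

| Requirements | Ratio | Running time | Result |
|---|---|---|---|
| arbitrary | 6 | expected polynomial | Theorem 1 |
| equal | 3.12 | expected quasi-linear | Theorem 2 |
| equal | 3.706 | deterministic quasi-linear | Theorem 3 |

The ratios hold on every run. Section 3 also shows that the bound 3.722 fails for the algorithm of (Liao & Shen 2012) when reliabilities differ. To our knowledge, ours are therefore the first valid constant ratios for arbitrary reliabilities.

The randomized algorithms build many trial solutions at once. They visit the sites in order of decreasing reliability, sample facilities in every trial, and give a few extra facilities to the trials that are worst served near the current site. A single potential argument controls these repairs.

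Several ingredients are borrowed. Cutting a sorted fractional assignment into unit slots is due to Shmoys and Tardos (1993). Random opening with a nearby fallback is due to Chudak and Shmoys (2003). Rounding followed by alteration appears in (Srinivasan 2001), and maintaining a distribution of integral solutions is familiar from online rounding (Bansal et al. 2012). Theorem 3 combines our reduction with known UFL techniques, which are credited there.

## 2 The RRA Problem

Let $n_f=|\mathcal F|$, $n_c=|\mathcal C|$, $n=n_f+n_c$ and $m=n^2$. As in (Liao & Shen 2012), quasi-linear means $\tilde O(m)$. We may assume $p_i>0$ and $r_j>0$, and we number the sites so that $p_1\ge\dots\ge p_{n_f}$.

We write $v^+=\max(v,0)$, and $\mathrm{Po}(\mu)$ denotes a Poisson variable of mean $\mu$. Running times count arithmetic operations and random draws. A Poisson variable can be generated in constant expected time (Devroye 1986, Chapter X).

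Replacing $p_i$ by $\min(p_i,r_j)$ in the constraint of client $j$ does not change the integral solutions. Hence the following LP is a relaxation of (1).

$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{subject to}&\forall j:\ \sum_i \min(p_i,r_j)\,x_{ij}\ge r_j\\ &\forall i,j:\ 0\le x_{ij}\le y_i.\end{array}\tag{2}$$

By decreasing variables, we always arrange that the covering constraints are tight and $y_i=\max_jx_{ij}$. We denote the opening and connection costs of $(x,y)$ by $F$ and $C$.

### 2.1 The Algorithms

Both algorithms maintain $M$ *trials*. A trial is a multiset of open *units*, where a unit is one facility in Algorithm 1 and a block of facilities in Algorithm 2. There are two operations.

- **Sample**$(i,\mu)$: every trial independently opens $\mathrm{Po}(\mu)$ units at site $i$.
- **Repair**$(i,\nu,\rho)$: repeat the following $\mathrm{Po}(\nu M)$ times. Choose a trial whose current *radius* $\rho$ is largest, breaking ties by index, and open one unit at $i$ in it.

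We call $\mu$ or $\nu$ the *mass* of the operation. It is the expected number of units opened, averaged over the trials. Each algorithm specifies its own radius.

**Arbitrary requirements.** Put $\bar x=2x$ and $\bar y=2y$. Give client $j$ ports $1,\dots,d_j$, where $d_j=\lfloor\sum_i\bar x_{ij}\rfloor$. Let $\ell_j(k)$ be the least $\ell$ with $\sum_{i\le\ell}\bar x_{ij}\ge k$. Port $k$ *accepts* the facilities at sites $i\le\ell_j(k)$.

When site $i$ is processed, the radius $\rho_k$ of a trial is the distance from $i$ to its $k$th nearest open facility, or $\infty$ if it has fewer than $k$. Define
$$D_k(\tau)=\mathbb E\,(k-\mathrm{Po}(\tau))^+ .$$
The parameters are
$$\sigma=\tfrac52,\quad K=\lceil200\ln n\rceil,\quad \theta=\frac1{1000K},\quad M=4\cdot10^7K^4,\quad a_k=\frac{D_k(\sigma k)+\theta}{1-e^{-\sigma k}}.$$

---

**Algorithm 1** Sample-and-Repair Algorithm

**Input:** $f_i,p_i,c_{ij},r_j$. **Output:** a solution of (1).

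**Initialization:** Compute an optimal solution $(x,y)$ of (2).

Repeat the following round, each time with $M$ empty trials.

1. For $i=1,\dots,n_f$: do Sample$(i,\sigma\bar y_i)$, and then do Repair$(i,\,a_k\sigma\min(\bar y_i,K),\,\rho_k)$ for $k=1,\dots,K$.
2. In each trial, match each client's ports to distinct accepted facilities at minimum cost. The cost is $\infty$ if this is impossible.
3. If some trial has total cost at most $6(F+C)$, return it.

---

**Lemma 1.** *Any solution returned by Algorithm 1 is feasible, and a round takes expected polynomial time.*

*Proof.* Fix $j$. Lay left-open intervals of lengths $\bar x_{1j},\bar x_{2j},\dots$ end to end, starting at $0$. Let $P(v)=\min(p_i,r_j)$ on the $i$th interval, and $P(v)=0$ after the last one. Then $P$ is nonincreasing, $P\le r_j$, and $\int_0^\infty P=2r_j$. Port $k$ receives reliability at least $P(k)$, so the client receives at least
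$$\sum_{k\ge1}P(k)\ge\int_1^\infty P\ge r_j .$$

The expected number of repair units is polynomial. Facilities are stored by multiplicity and a client's ports have at most $n_f$ types, so each matching is a transportation problem of polynomial size. □

**Equal requirements.** Suppose $r_j=r$ for all $j$. Put $q_i=\min(p_i/r,1)$, $\hat x_{ij}=q_ix_{ij}$ and $\hat y_i=q_iy_i$. Then (2) becomes the non-metric UFL relaxation with costs $f_i/q_i$ and $c_{ij}/q_i$. Our normalization gives $\sum_i\hat x_{ij}=1$ and $\hat y_i\le1$. By (Young 2014, Theorem 2), this LP has a $(1+\varepsilon)$-approximation in time $O(m\log n/\varepsilon^2)$ for arbitrary nonnegative costs.

A *block* at site $i$ consists of $s_i=\max(2,\lceil1/q_i\rceil)$ facilities. One block satisfies a client $j$, at connection cost $\hat c_{ij}=s_ic_{ij}$. The sizes $s_i$ are nondecreasing in $i$. Call $i$ *strong* if $s_i=2$, and *weak* otherwise. A weak site has $q_i<1/2$, so
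$$s_iq_i\le2\ \text{ for strong } i,\qquad s_iq_i<1+q_i<\tfrac32\ \text{ for weak } i.\tag{3}$$

In a trial, let $\mathrm{cost}(j)$ be the least $\hat c_{ij}$ over the open blocks, or $\infty$ if there are none. The radius of the trial at site $i$ is
$$\rho=\min_{j\in\mathcal C}\big(\hat c_{ij}+\mathrm{cost}(j)\big).$$
Set $b=1.28$, $a=0.279$, $\theta=0.0009$ and $M=\lceil16\theta^{-2}\ln(10^4n^3)\rceil$. Note that $e^{-b}+\theta\le a$.

---

**Algorithm 2** Block Sample-and-Repair Algorithm

**Input:** $f_i,p_i,c_{ij},r$. **Output:** a solution of (1).

**Initialization:** Compute a $1.0001$-approximate solution $(x,y)$ of (2).

Repeat the following round, each time with $M$ empty trials.

1. Do Sample$(i,b\hat y_i)$ for all strong sites $i$.
2. Do Repair$(i,a\hat y_i,\rho)$ for all strong sites $i$.
3. For the weak sites $i$ in increasing order: do Sample$(i,b\hat y_i)$, and then Repair$(i,\,a(1+b)\hat y_i,\,\rho)$.
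4. Connect each client to its cheapest block. If some trial has total cost at most $3.119(F+C)$, return it.

---

**Lemma 2.** *Any solution returned by Algorithm 2 is feasible. The initialization and each round take expected time $\tilde O(m)$.*

*Proof.* Feasibility follows from $s_ip_i\ge r$. We maintain $\mathrm{cost}(j)$ in every trial. At one site, sampling and computing all radii take $O(Mn_c)$ expected time. A repair unit takes $O(M+n_c)$ time, and there are $O(M)$ of them per site in expectation. Finally, $M=O(\log n)$. □

### 2.2 The Sample-and-Repair Analysis

To analyze one client, we follow only some of the opened units.

**Definition 1.** *A* counter *consists of a level $k\ge1$ and, for each operation $o$ of a round, a* marked mass *$\mu_o$ between $0$ and the mass of $o$. These are fixed before the round. Each unit opened by $o$ is marked independently with probability $\mu_o$ divided by the mass of $o$.*

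*The counter is* clean *if every marked repair unit goes to a trial holding fewer than $k$ marked units. Its* shortfall *is the average over the trials of $(k-N)^+$, where $N$ is the final number of marked units in the trial.*

Marks exist only in the analysis, and each counter has its own. Let $\tau$ be the total marked mass of the Sample operations, and let $w_o$ be the part of $\tau$ that comes after operation $o$. The *gain* of the counter is
$$G=\sum_{o\text{ a Repair}}\mu_oe^{-w_o}.$$

**Lemma 3.** *Let $V\ge\max(1,\tau+G)$ and $0<\theta\le1$. The probability that the counter is clean and has shortfall greater than $D_k(\tau)-G+\theta$ is at most $\exp(-\theta^2M/(8V))$.*

*Proof.* Let $h(w,N)=\mathbb E(k-N-\mathrm{Po}(w))^+$. Let $H$ be the sum of $h(w,N)$ over the trials, where $N$ is the trial's current number of marked units and $w$ is the marked sampling mass still to come. Initially $H=MD_k(\tau)$. At the end, $H/M$ is the shortfall. We have
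$$h(w,N)-h(w,N+1)=\Pr[\mathrm{Po}(w)\le k-N-1].$$
Thus $h$ is 1-Lipschitz in $N$. If the counter is clean, every marked unit of a Repair $o$ lowers $H$ by at least $e^{-w_o}$.

Let $0<\lambda\le1$ and condition on the past. A Sample $o$ changes the terms of $H$ independently. Each change has the form $g(X)-\mathbb Eg(X)$, where $X\sim\mathrm{Po}(\mu_o)$ and $g$ is 1-Lipschitz. With an independent copy $X'$, Jensen's inequality and symmetry give
$$\mathbb Ee^{\lambda(g(X)-\mathbb Eg(X))}\le\mathbb E\cosh(\lambda(X-X'))=e^{2\mu_o(\cosh\lambda-1)}\le e^{2\lambda^2\mu_o}.$$
A Repair $o$ has $Z_o\sim\mathrm{Po}(\mu_oM)$ marked units, independently of the past. Since $e^{-v}-1+v\le v^2/2$ for $v\ge0$,
$$\mathbb E\exp\!\big(\lambda e^{-w_o}(\mu_oM-Z_o)\big)\le\exp\!\big(\lambda^2M\mu_oe^{-w_o}\big).$$

Let $\Delta$ be the total change of $H$ in the Sample operations, plus the sum of $e^{-w_o}(\mu_oM-Z_o)$ over the Repair operations. Successive conditioning gives $\mathbb Ee^{\lambda\Delta}\le e^{2\lambda^2MV}$. For a clean counter, the final value of $H$ is at most $MD_k(\tau)-MG+\Delta$. With $\lambda=\theta/(4V)$, Markov's inequality gives $\Pr[\Delta>\theta M]\le\exp(-\theta^2M/(8V))$. □

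**Arbitrary requirements.** Consider a round of Algorithm 1. In a trial, let $N_{jk}(t)$ be the final number of facilities at sites $i\le\ell_j(k)$ with $c_{ij}\le t$. Define
$$\delta_j(t)=\max_{1\le k\le d_j}\big(k-N_{jk}(t)\big)^+,\qquad \xi_j(t)=\sum_{i:\,c_{ij}>t}\bar x_{ij}.$$
Then $\sum_j\int_0^\infty\xi_j=2C$. Also, for every port $k$,
$$\sum_{i\le\ell_j(k),\ c_{ij}\le t}\bar x_{ij}\ \ge\ k-\xi_j(t).\tag{4}$$

**Lemma 4.** *The connection cost of $j$ in a trial is $\int_0^\infty\delta_j(t)\,dt$.*

*Proof.* The sets of facilities accepted by the ports are nested. By the deficiency form of Hall's theorem, a maximum matching using only facilities within distance $t$ has size $d_j-\delta_j(t)$. If the ports cannot all be matched, the cost and the integral are both infinite. Otherwise, run the greedy algorithm on the transversal matroid of matchable facility sets. It finds a minimum-cost basis, which has exactly $\delta_j(t)$ facilities beyond distance $t$ for every $t$. □

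We bound $\delta_j$ in two ways. The first uses sampling alone. Let $\delta^0_j\ge\delta_j$ be the same quantity computed without the repair units.

**Lemma 5.** $\mathbb E\,\delta_j^0(t)\le\xi_j(t)+0.122$.

*Proof.* Write $\xi=\xi_j(t)$. At each site with $c_{ij}\le t$, thin the sample to mean $\sigma\bar x_{ij}$. View these counts, in site order, as consecutive increments of a unit-rate Poisson process $\Pi$. By (4), a port $k\ge\xi$ accepts at least $\Pi(\sigma(k-\xi))$ sampled facilities within distance $t$.

The equation $z=e^{-\sigma(1-z)}$ has a root $z\in(0,0.108)$, because $e^{-2.23}<0.108$. For this root, $z^{\Pi(v)-v/\sigma}$ is a nonnegative martingale of mean one.

Let $l>\xi$ be an integer. If $\delta^0_j(t)\ge l$, then $\Pi(\sigma(k-\xi))\le k-l$ for some $k\ge l$. The martingale then reaches at least $z^{\xi-l}$. By the maximal inequality, this has probability at most $z^{l-\xi}$. With $\varphi=\xi-\lfloor\xi\rfloor$, we obtain
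$$\mathbb E\,\delta_j^0(t)\le\lfloor\xi\rfloor+\frac{z^{1-\varphi}}{1-z}\le\xi+\frac z{1-z}\le\xi+0.122 .$$
The middle step uses the convexity bound $z^{1-\varphi}\le z+\varphi(1-z)$. □

The additive constant cannot be integrated over all $t$, and the repairs remove it. We first check that they are cheap.

**Lemma 6.** *We have $D_k(\sigma k)\le0.56^k$ for all $k\ge1$, and $\sum_{k\le K}a_k<0.196$.*

*Proof.* Let $\pi_l=\Pr[\mathrm{Po}(\sigma k)=l]$. For $1\le l\le k$ we have $\pi_{l-1}\le\pi_l/\sigma$. Hence, by Stirling's bound,
$$D_k(\sigma k)=\sum_{l=1}^kl\,\pi_{k-l}\le\pi_k\sum_{l\ge1}l\sigma^{-l}\le\frac{10}9\cdot\frac{(\sigma e^{1-\sigma})^k}{\sqrt{2\pi k}} .$$
Since $\sigma e^{1-\sigma}<0.558$, the first claim follows.

Evaluating the finite sums for $k=1,\dots,6$ bounds $D_k(\sigma k)/(1-e^{-\sigma k})$ by
$$0.0895,\quad0.0475,\quad0.0256,\quad0.0137,\quad0.0073,\quad0.0040 .$$
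By the Stirling estimate, the terms with $k\ge7$ add less than $0.0065$. The terms containing $\theta$ add less than $0.0011$. The total is less than $0.196$. □

**Lemma 7.** *With probability at least $0.999$, the following holds for all $j$ and all $R\ge0$ with $\xi_j(R)\le1/5$: the average of $\delta_j(3R)$ over the trials is at most $0.64\,\xi_j(R)$.*

*Proof.* Since $\sum_i\bar x_{ij}\ge2$, some site has $c_{ij}\le R$. Lowering $R$ to the largest such $c_{ij}$ preserves $\xi_j(R)$ and cannot decrease $\delta_j(3R)$. So at most $n^2$ pairs $(j,R)$ need to be considered. Fix one and write $\xi=\xi_j(R)$.

Fix a port $k$. By (4), we can choose $u_i\in[0,\bar x_{ij}]$ with $\sum_iu_i=k-\xi$, supported on the sites with $i\le\ell_j(k)$ and $c_{ij}\le R$. Put $\tau=\sigma(k-\xi)$. Since $e^vD_k(v)$ is a polynomial with nonnegative coefficients,
$$D_k(\tau)\le e^{\sigma\xi}D_k(\sigma k).\tag{5}$$

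*Ports $k>K$.* By (5) and Lemma 6, a given trial has $N_{jk}(R)<k$ with probability at most
$$\Pr[\mathrm{Po}(\tau)<k]\le D_k(\tau)\le e^{1/2}\,0.56^k .$$
Except with probability $3M\cdot0.56^K$, this happens for no trial and no $k>K$.

*Ports $k\le K$.* Use a level-$k$ counter with marked mass $\sigma u_i$ in the Sample at $i$, marked mass $a_k\sigma u_i$ in the Repair at $i$ that uses $\rho_k$, and zero elsewhere. This is allowed because $u_i\le\min(\bar y_i,K)$. With $w_i=\sigma\sum_{i'>i}u_{i'}$, its gain is
$$G=a_k\sum_i\sigma u_ie^{-w_i}\ge a_k\int_0^\tau e^{-v}dv=a_k(1-e^{-\tau}).$$
We may take $V=5K$ in Lemma 3, so the exceptional probability is at most $e^{-K}$.

Suppose some trial ends with $N_{jk}(3R)<k$. We claim that the counter is clean. Consider a marked repair unit at a site $i$. At that moment every open facility is at a site $i'\le i\le\ell_j(k)$. Since $c_{ij}\le R$, the deficient trial has fewer than $k$ facilities within distance $2R$ of $i$. The chosen trial maximizes $\rho_k$, so the same is true of it. All marked facilities lie within $R$ of $j$, and hence within $2R$ of $i$. This proves the claim.

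Every marked facility is counted by $N_{jk}(3R)$. Outside the exceptional event, the average of $(k-N_{jk}(3R))^+$ is therefore at most
$$\begin{aligned}D_k(\tau)+\theta-G&\le e^{\sigma\xi}a_k(1-e^{-\sigma k})-a_k(1-e^{\sigma\xi-\sigma k})\\&=a_k(e^{\sigma\xi}-1),\end{aligned}$$
where we used (5) and the definition of $a_k$. If no trial is deficient, the bound $a_k(e^{\sigma\xi}-1)$ holds trivially.

Now sum over $k$ and use convexity on $0\le\xi\le1/5$. The average of $\delta_j(3R)$ is at most
$$0.196\,(e^{\sigma\xi}-1)\le0.196\cdot5(e^{1/2}-1)\,\xi\le0.64\,\xi .$$
The total exceptional probability is at most $n^2(Ke^{-K}+3M\cdot0.56^K)$. This is below $10^{-3}$, since $n^2\le e^{K/100}$ and $K\ge139$. □

Combining the two bounds gives the first main result.

**Theorem 1.** *For metric RRA with arbitrary reliabilities and requirements, Algorithm 1 runs in expected polynomial time and returns a solution of cost at most 6 times the optimum of (2).*

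*Proof.* If $\xi_j(t/3)\le1/5$, let $B_j(t)=0.64\,\xi_j(t/3)$. Otherwise, let $B_j(t)$ be the average of $\delta_j^0(t)$ over the trials. In the second case $0.122\le0.64\,\xi_j(t/3)$. So by Lemma 5, in both cases
$$\mathbb EB_j(t)\le\xi_j(t)+0.64\,\xi_j(t/3).$$
Let $Z$ be the average opening cost of the trials plus $\sum_j\int_0^\infty B_j$. By Lemma 6,
$$\mathbb EZ\le2\sigma(1+0.196)F+2(1+3\cdot0.64)C=5.98F+5.84C .$$
By Markov's inequality, $Z\le6(F+C)$ with probability at least $1/300$. By Lemmas 4 and 7, the average total cost of the trials is at most $Z$ with probability at least $0.999$. A round therefore succeeds with probability at least $1/300-1/1000$. Lemma 1 completes the proof. □

**Equal requirements.** Consider now a round of Algorithm 2. Although $\hat c$ is not a metric, the order of the sites supplies the triangle inequality that we need.

**Lemma 8.** *During a Repair at site $i$, every trial and every client $j$ satisfy $\rho\le\mathrm{cost}(j)+\hat c_{ij}$ and $\mathrm{cost}(j)\le\rho+\hat c_{ij}$.*

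*Proof.* The first inequality follows from the definition of $\rho$. The second is trivial for an empty trial. Otherwise $\rho=\hat c_{ij'}+\hat c_{i'j'}$ for some client $j'$ and some open block at a site $i'$. All blocks opened so far have size at most $s_i$, so
$$\mathrm{cost}(j)\le s_{i'}(c_{i'j'}+c_{ij'}+c_{ij})\le\rho+\hat c_{ij}.\qquad\square$$

Let $\hat C_j=\sum_i\hat x_{ij}\hat c_{ij}$, and let $\hat C_j^{\rm w}$ be the part of this sum that comes from weak sites.

**Lemma 9.** *With probability at least $1-10^{-4}$, the average connection cost of every client $j$ over the trials is at most $1.559\,\hat C_j+0.488\,\hat C_j^{\rm w}$.*

*Proof.* For each $j$, sort the sites by $\hat c_{ij}$. For each pair $A\subseteq B$ of initial segments, define a level-1 counter as follows. At $i\in B$, the Sample has marked mass $b\hat x_{ij}$. At $i\in A$, the Repair has marked mass $a\hat x_{ij}$ if $i$ is strong and $a(1+b)\hat x_{ij}$ if $i$ is weak. All other marked masses are zero.

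There are at most $n^3$ counters, and Lemma 3 applies with $V=2$. With probability at least $1-10^{-4}$, none of them is exceptional. Assume this, and fix $j$.

*The gain.* Measure sets of sites by their total $\hat x_{ij}$. Let $W_A$ and $W_B$ be the measures of $A$ and $B$. Let $\omega$ and $\eta$ be the measures of the weak sites in $A$ and in $B\setminus A$. All strong samples precede all repairs. Comparing the sum over the weak sites with an integral, as in Lemma 7, gives
$$G\ge ae^{-b\eta}\Big[(W_A-\omega)e^{-b\omega}+\frac{1+b}{b}(1-e^{-b\omega})\Big].$$
Since $W_A\le1$, the bracket is at least
$$W_A+\Big(\frac1b+\omega\Big)(1-e^{-b\omega})-\omega=W_A+\frac{1-(1+b\omega)e^{-b\omega}}b\ge W_A .$$
Therefore $G\ge aW_A-abW_A\eta$.

*The fraction of expensive trials.* Let $T\le\infty$ be the largest final value of $\mathrm{cost}(j)$ over the trials. For $0\le t<T$, let $u(t)>0$ be the fraction of trials that end with $\mathrm{cost}(j)>t$. Take
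$$B=\{i:\hat c_{ij}\le t\},\qquad A=\{i\in B:2\hat c_{ij}<T-t\}.$$
Some trial has $\mathrm{cost}(j)\ge T$ throughout the round. By Lemma 8, a trial chosen by a Repair at $i\in A$ thus has $\mathrm{cost}(j)\ge T-2\hat c_{ij}>t$. It holds no marked block, so the counter is clean. Its shortfall is at least $u(t)$, and hence $u(t)\le e^{-bW_B}+\theta-G$.

On $[0,1]$, the second derivative of $W\mapsto e^{-bW}$ is at least $b^2e^{-b}>2\cdot0.227$. Together with $e^{-b}+\theta\le a$, this gives
$$e^{-bW}+\theta\le(1+\theta)(1-W)+aW-0.227\,W(1-W).$$
Consequently,
$$u(t)\le(1+\theta)(1-W_B)+a(W_B-W_A)+abW_A\eta-0.227\,W_B(1-W_B).\tag{6}$$
If $T=\infty$, a large $t$ gives $A=B=\mathcal F$ and $u(t)\le0$, a contradiction. So $T$ is finite, and the average connection cost of $j$ is $\int_0^Tu(t)\,dt$.

*Integration.* The first term of (6) integrates to at most $(1+\theta)\hat C_j$. A site lies in $B\setminus A$ only when $t\ge T-2\hat c_{ij}$, so the second term integrates to at most $2a\hat C_j$.

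Let $W(v)$ be the measure of the sites with $\hat c_{ij}\le v$, and let $S(v)$ be that of the weak sites with $\hat c_{ij}>v$. For $t<T/3$ we have $A=B$ and $\eta=0$. For $t>T/3$, put $v=(T-t)/2$. Then $A=\{i:\hat c_{ij}<v\}$, so $W_A\eta\le W(v)S(v)$ for all but finitely many $v$. The third term therefore integrates to at most $2ab\int_0^{T/3}WS$.

Since $1-W\ge S$, the fourth term integrates to at most $-0.227\int_0^{T/3}WS$. The last two terms together contribute at most
$$(2ab-0.227)\int_0^\infty S\le0.488\,\hat C_j^{\rm w}.$$
Finally, $1+\theta+2a\le1.559$. □

The weak sites incur extra cost, but they lose less in (3) and can afford it.

**Theorem 2.** *For metric RRA with equal requirements and arbitrary reliabilities, Algorithm 2 runs in expected time $\tilde O(m)$ and returns a solution of cost at most 3.12 times the optimum of (2).*

*Proof.* We have $\hat x_{ij}\hat c_{ij}=s_iq_i\,c_{ij}x_{ij}$ and $\hat y_is_if_i=s_iq_i\,f_iy_i$. By (3), the expected average opening cost and the connection bound of Lemma 9 are at most the following multiples of the corresponding LP costs.

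| Sites | Opening | Connection |
|---|---|---|
| strong | $2(b+a)=3.118$ | $2\cdot1.559=3.118$ |
| weak | $\frac32(b+a(1+b))<2.88$ | $\frac32(1.559+0.488)<3.08$ |

Let $Z$ be the average opening cost plus $3.118\,C$. Then $\mathbb EZ\le3.118(F+C)$. By Markov's inequality and Lemma 9, a round succeeds with probability at least
$$1-\frac{3.118}{3.119}-10^{-4}>2\cdot10^{-4}.$$
The theorem follows from Lemma 2 and $3.119\cdot1.0001<3.12$. □

## 3 Discussions

For equal requirements, blocks also give a deterministic algorithm. We use the dual ascent of (Jain & Vazirani 2001), prune in the order of the sites as in (Shmoys et al. 2004), and apply scaling and greedy augmentation (Charikar & Guha 2005, Mahdian et al. 2006).

**Theorem 3.** *Metric RRA with equal requirements has a deterministic 3.706-approximation in time $\tilde O(m)$.*

*Proof.* Consider UFL with the block costs $\hat f_i=s_if_i$ and $\hat c_{ij}$. By (3), an optimum of (2) yields a fractional solution $(\hat x,\hat y)$ with costs $\hat F\le2F$ and $\hat C\le2C$. This solution is used only in the analysis. Put $g=1.001$ and $\lambda_0=g^{853}$, so that $2/\lambda_0<0.853$.

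Raise the values $\alpha_j$ of all active clients uniformly from zero. Site $i$ becomes *tight* when $\sum_j(\alpha_j-\hat c_{ij})^+=\lambda_0\hat f_i/3$. Client $j$ stops when $\alpha_j\ge\hat c_{ij}$ for a tight site $i$, its *witness*. This ascent takes $O(m\log m)$ time (Jain & Vazirani 2001). Say that $j$ *contributes* to $i$ if $\alpha_j>\hat c_{ij}$. Scan the tight sites in increasing order, and open a block at each one that shares no contributor with a site already opened.

Suppose the witness $i$ of $j$ is not opened. Then it shares a contributor $j'$ with an open site $i'<i$. Client $j'$ stopped no later than the time $i$ became tight, so $\alpha_{j'}\le\alpha_j$. Since $s_{i'}\le s_i$,
$$\hat c_{i'j}\le\hat c_{i'j'}+\hat c_{ij'}+\hat c_{ij}\le3\alpha_j .$$
Thus every client can be connected at cost at most $3\alpha_j$. A client contributes to at most one open site $i$, and in that case $\hat c_{ij}+3(\alpha_j-\hat c_{ij})\le3\alpha_j$. Summing and applying weak duality, the current opening and connection costs $F',C'$ satisfy
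$$\lambda_0F'+C'\le3\sum_j\alpha_j\le\lambda_0\hat F+3\hat C.$$

Next make one pass over the sites for each $\lambda=g^{853},g^{852},\dots,g$. Open a block at $i$ whenever this reduces $C'$ by at least $\lambda\hat f_i$. Each pass takes $O(m)$ time.

The potential $\Psi=F'+(C'-\hat C)/\lambda$ starts at no more than $\hat F+2\hat C/\lambda_0$ and does not increase during a pass. Savings only decrease as blocks open, so after a pass
$$C'-\hat C\le\sum_i\hat y_i\sum_j\big(\mathrm{cost}(j)-\hat c_{ij}\big)^+\le\lambda\hat F .$$
Dividing $\lambda$ by $g$ therefore raises $\Psi$ by at most $(g-1)\hat F$. At $\lambda=1$ we get $F'+C'\le1.853(\hat F+\hat C)\le3.706(F+C)$. □

All three algorithms rely on the order of the reliabilities. The algorithm of (Liao & Shen 2012) does not use this order. It raises a time $t$ and lets every unsatisfied client offer $(p_it-c_{ij})^+$ to site $i$. It opens facilities when the offers reach $f_i$, and connects unsatisfied clients to open facilities with $p_it\ge c_{ij}$. The proof of Lemma 5 in that paper compares distances to a site $i'$ with payments scaled by $p_i$, whereas the algorithm scales them by $p_{i'}$. This step is valid for equal reliabilities, but the stated guarantee fails in general.

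**Proposition 1.** *The algorithm of (Liao & Shen 2012) has ratio $\Omega(\log n)$ on metric instances with $r_j=1=\max_ip_i$ for all $j$.*

*Proof.* Take a star with $N\ge2$ leaves and edges of length $1/N$. The center is a site with reliability $1$ and opening cost $1$. Leaf $j$ holds client $j$ and a site with reliability $1/N$ and opening cost $1/(jN)$. One facility at the center gives a solution of cost $2$.

Up to time $1$, no client reaches another leaf, because $t/N<2/N$. While $t\le1/j$ and only clients $1,\dots,j$ are unsatisfied, the center is offered at most $j(1/j-1/N)<1$. So for $j=N,N-1,\dots,1$ in turn, client $j$ opens $N$ facilities at its own leaf at time $1/j$, at cost $1/j$. The total cost is $\sum_{j\le N}1/j\ge\ln N$, while $n=2N+1$. □

Several questions remain. One site with $p_1=1-\varepsilon$ and one client with $r_1=1$ show that the integrality gap of (2) is at least 2. Our upper bounds are 3.12 for equal requirements and 6 in general. We do not know whether arbitrary requirements admit a ratio below 3.722, or whether RRA is strictly harder to approximate than UFL.
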